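# A CAPACITY CRITERION FOR TESTING NONNEGATIVE MEANS IN HEAVY-TAILED MARTINGALE NOISE

Claude

*Autonomous unpublished manuscript*

Observations have time-varying means in $[0,1]$ and martingale noise, of which only the conditional $p$-th moments are controlled, $1<p\le2$. For an arbitrary set of such mean sequences, we find the critical polynomial growth rate of the noise for telling this set from zero with finitely many errors. It is determined by $F_\sigma$-covers of zero capacity, for an energy of order $q=p/(p-1)$. For samples of size $N$, the same energy gives the critical noise level within a factor of order $(\log N)^3$.

*Key words and phrases.* Hypothesis testing, moment conditions, capacity, hypercontractivity.

## 1. Introduction.

An observer watches $X_1,X_2,\dots$ and must decide whether all the means are $0$, or whether they form a sequence from a given set $A$ of nonnegative signals. The noise is a martingale difference sequence, and only a bound on its $p$-th moments is assumed. For which $A$ can the observer almost surely make only finitely many wrong guesses?

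For instance, let the means be the indicator of a hidden renewal set which contains $n$ with probability about $n^{-\alpha}$, and let the moments grow like an arbitrarily small power of $n$. With second moments, the dividing line is $\alpha=1/2$, where two independent copies of the set cease to meet infinitely often. With moments of order $3/2$, we shall see that it is $\alpha=1/3$, where *three* copies cease to meet. Our results extend this rule to every set of nonnegative bounded signals and every $p\in(1,2]$.

The starting point is the work of Dembo and Peres [8]. They showed that for i.i.d. observations two sets of means are discernible iff they lie in disjoint $F_\sigma$-sets, whatever the moment order $p>1$. When the mean varies with time, $F_\sigma$-sets still appear, but they must also have zero capacity, and the capacity depends on $p$. The main difficulty is the impossibility statement for $p<2$, which needs a replacement for the second moment method.

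Section 2 states the results and compares them with earlier work. Section 3 contains two lemmas on energy. In Section 4 we construct a noise which hides a signal of finite energy, and prove the theorems. Section 5 treats higher moments and simpler tests, and lists what remains open.

## 2. Statement of results.

Unless stated otherwise, $1<p\le 2$ and $q=p/(p-1)$. Let $\Omega=[0,1]^{\mathbb N}$, with the product topology. Given $\theta\in\Omega$ and numbers $\sigma_n\ge1$, we say that $X=(X_n)$ has *mean $\theta$ and noise level $\sigma$* if, for every $n$, almost surely

$$E(X_n\mid X_1,\dots,X_{n-1})=\theta_n,\qquad E(|X_n|^p\mid X_1,\dots,X_{n-1})\le\sigma_n^p .$$

For $A\subset\Omega$ and $\kappa\ge0$, let $H(A,p,\kappa)$ consist of the laws of all sequences with mean in $A$ and noise level $(Cn^\kappa)$ for some $C\ge 1$. The constant $C$ is not known to the observer.

As in [8], two ensembles $H_0,H_1$ are *discernible* if there are Borel functions $f_n:\mathbb R^n\to\{0,1\}$ such that $f_n(X_1,\dots,X_n)\to j$ almost surely under each law in $H_j$.

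For a finite set $S\subset\mathbb N$ write $\theta^S=\prod_{n\in S}\theta_n$, and similarly $\sigma^S$. For a probability measure $\pi$ on $\Omega$ put $m_S=m_S(\pi)=\int\theta^S\,d\pi$. The *energy* of $\pi$ is

$$I_q(\pi,\sigma)=\sum_{S}\Big(\frac{m_S(\pi)}{\sigma^S}\Big)^q ,$$

where the sum is over all finite $S$. The empty set contributes $1$. We write $I_q(\pi)$ when $\sigma\equiv1$, and use the same notation with other exponents in place of $q$.

**DEFINITION.** For $s\ge0$, a closed set $K\subset\Omega$ is *$(q,s)$-polar*, or of zero capacity, if $I_q(\pi,(n^s))=\infty$ for every probability measure $\pi$ on $K$. The *index* of a nonempty set $A\subset\Omega$ is

$$s_q(A)=\sup\{s\ge0:\ A\text{ is contained in a countable union of closed }(q,s)\text{-polar sets}\},$$

with $\sup\emptyset=0$.

**THEOREM 1.** *Let $1<p\le2$, let $\kappa\geq 0$, and let $A$ be any nonempty subset of $[0,1]^{\mathbb N}$.*

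(i) *If $\kappa<s_q(A)$, then $H(\{0\},p,\kappa)$ and $H(A,p,\kappa)$ are discernible.*

(ii) *If $\kappa>s_q(A)$, then they are not discernible.*

**REMARK 1.** Suppose that $q$ is an integer and that $\pi$ is the law of the indicator of a random set $R$. Then

$$I_q(\pi,\sigma)=E\prod_{n\in R_1\cap\dots\cap R_q}(1+\sigma_n^{-q}),$$

where $R_1,\dots,R_q$ are independent copies of $R$. Thus moments of order $2,\frac32,\frac43,\dots$ correspond to intersections of $2,3,4,\dots$ copies.

**REMARK 2.** The tests in (i) also work when the conditional means are at most $0$ under the null, and at least $\theta_n$ under the alternative. Part (ii) remains true if the null is restricted to independent sequences. Its proof does use dependent noise under the alternative. The case $\kappa=s_q(A)$ is not decided.

**EXAMPLES.**

(i) A point mass at $\theta$ has energy $\prod_n(1+(\theta_n/\sigma_n)^q)$. Hence $s_q(\{\theta\})=\sup\{s\geq 0:\sum_n(\theta_nn^{-s})^q=\infty\}$.

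(ii) Let $1/p\le d<1$, and let $A$ consist of those $\theta$ with $\sum_{n\le N}\theta_n\ge N^d$ for all large $N$. Then $s_q(A)=d-1/p$. Indeed, let $\pi$ live on the closed set where this inequality holds for all $N\ge N_0$. Hölder's inequality, applied to the terms with $|S|=1$, gives $N^d\le I_q(\pi,(n^s))^{1/q}N^{s+1/p}$ for $N\ge N_0$. So this closed set is polar when $s<d-1/p$. For the other bound, apply (i) to $\theta_n=n^{d-1}$.

(iii) If "all large $N$" in (ii) is replaced by "infinitely many $N$", the index drops to $0$. This set contains a dense $G_\delta$. By Baire's theorem, any countable closed cover has a member with nonempty interior, and that member contains a finitely supported sequence.

**COROLLARY 1.** *Let $R\subset\mathbb N$ be the set of renewal times of a renewal process started at $0$, with $u_n=P(n\in R)=n^{-\alpha+o(1)}$ and $0<\alpha<1$.*

(i) *If $0\le\kappa<1/q-\alpha$, there is a set $A$ containing $1_R$ almost surely such that $H(\{0\},p,\kappa)$ and $H(A,p,\kappa)$ are discernible.*

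(ii) *If $\kappa>\max(0,1/q-\alpha)$, they are not discernible for any $A$ which contains $1_R$ with positive probability.*

PROOF. (i) Let $\tau$ be the first renewal time and $u_0=1$. The identity $\sum_{n=0}^Nu_nP(\tau>N-n)=1$ gives $P(\tau>N)\le N^{\alpha-1+o(1)}$. So $E\tau^{d}<\infty$ for every $0<d<1-\alpha$. By subadditivity of $x^d$ and the strong law, the $k$-th renewal time is almost surely $O(k^{1/d})$. Hence $1_R$ lies almost surely in the set of Example (ii), for every $d\in[1/p,1-\alpha)$. Apply Theorem 1(i).

(ii) Let $s>\max(0,1/q-\alpha)$, and let $\pi$ be the law of $1_R$. For $S=\{n_1<\dots<n_k\}$ and $n_0=0$ we have $m_S=\prod_i u_{n_i-n_{i-1}}$. The sums $\sum_{j\ge1}u_j^q(n+j)^{-sq}$ are bounded in $n\ge0$ and tend to $0$ as $n\to\infty$. Since $n_i\ge i$, summing over $n_k,\dots,n_1$ in turn shows that sets of size $k$ contribute $O(2^{-k})$ to $I_q(\pi,(n^s))$. So this energy is finite, and it stays finite when $\pi$ is conditioned on a set of positive probability. Therefore $s_q(A)\le\max(0,1/q-\alpha)$, and Theorem 1(ii) applies. $\square$

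For a fixed sample size the energy is accurate up to a power of the logarithm. Let $N\ge2$, let $A\subset[0,1]^N$ be closed and nonempty, and let $\sigma\ge1$ be a constant. Consider testing mean $0$ against mean in $A$, from $X_1,\dots,X_N$ with noise level $\sigma$. Let $\mathcal R(\sigma)$ be the infimum, over tests, of the largest error probability over all these laws. Put

$$\sigma_*=\min\{\sigma\ge1:\ I_q(\pi,\sigma)\le2\text{ for some probability measure }\pi\text{ on }A\}.$$

**THEOREM 2.** *For $1<p\le 2$ and $0<\varepsilon<\frac12$ there are constants $c,C>0$, depending only on $p$ and $\varepsilon$, such that the following hold for all $N$ and $A$ as above.*

(i) *If $1\le\sigma\le c\,\sigma_*$, then $\mathcal R(\sigma)\le\varepsilon$.*

(ii) *If $\sigma\ge C\sigma_*(\log N)^3$, then $\mathcal R(\sigma)\ge\frac12-\varepsilon$.*

**COROLLARY 2.** *Let $n\ge2$ and $1\le k\le n$. Let $A$ consist of the indicators of the $k\times k$ submatrices of an $n\times n$ matrix, whose entries are observed in any fixed order. Then, with constants depending only on $p$,*

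$$c\max\{k^2n^{-2/p},\,(k/\log n)^{1/q}\}\le\sigma_*\le C\max\{k^2n^{-2/p},\,k^{1/q}\}.$$

For Gaussian noise, the submatrix problem was solved in [6].

The topological approach of [8] was carried to ergodic processes in [15], and to finite-precision i.i.d. data in [4]. These works concern stationary observations. A general criterion for the existence of a nontrivial test is given in [13], in terms of closed convex hulls of finitely additive measures. It does not by itself say which sets of means can be detected.

For time-varying means with a known noise law, the standard lower bound is the second moment method. For signals supported on random sets it leads to exponential moments of the intersection of two copies. See [1] and [3] for Gaussian noise, and [12] and [14] for coin tosses biased along a renewal set. This corresponds to the energy $I_2$. Convex sets of means under a bound on the covariance are treated in [11].

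For $p<2$, the lower bounds known to us, such as that of [9], move the mean by rare large jumps, as does the first-moment construction in [8]. That device handles Example (i), where $\pi$ is a point mass. It does not exploit the observer's ignorance of where the signal lies. No fixed additive i.i.d. noise can prove Corollary 1(ii) either: under such noise, a sum of bounded functions of the observations detects $R$ whenever $\alpha<1/2$. Lemma 5 below provides the required noise for an arbitrary $\pi$.

There is also an analogy with the theory of thresholds. Formally, at $q=\infty$ finite energy becomes the condition $m_S\le C\sigma^S$, which for $\sigma<1$ is the spread condition of [2] and [10]. As in those papers, we repeat a halving step a logarithmic number of times. The step itself is different.

## 3. Two lemmas on energy.

The first lemma turns large energy into a test.

**LEMMA 3.** *Let $K\subset\Omega$ be closed and nonempty, let $\sigma_n\ge1$, and put*

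$$I=\min_\pi\sum_{S\subset\{1,\dots,N\}}\Big(\frac{m_S(\pi)}{6^{|S|}\sigma^S}\Big)^q ,$$

*where $\pi$ ranges over the probability measures on $K$. Consider sequences whose conditional $p$-th moments are at most $\sigma_n^p$. There is a test based on $X_1,\dots,X_N$ of*

- *the null, that all conditional means are at most $0$, against*
- *the alternative, that for some $\theta\in K$ the $n$-th conditional mean is at least $\theta_n$ for all $n$,*

*whose error probabilities are at most $I^{-(p-1)/(p+1)}$.*

The second lemma shows that under small energy, raising the means costs relative entropy. We denote relative entropy by $D$.

**LEMMA 4.** *Let $r>1$, and let $\pi,\nu$ be probability measures on $[0,1]^N$. Then*

$$\sum_{n\le N}\Big(\int\theta_n\,d\nu\Big)^r\le2^r\big(r\,D(\nu\|\pi)+\log I_r(\pi)\big).$$

PROOF. Put $b_n=\int\theta_n\,d\nu$, $\lambda_n=(b_n/2)^{r-1}\le1$, $B=\sum_n(b_n/2)^r$ and $r'=r/(r-1)$. By Hölder's inequality,

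$$\int\prod_n(1+\lambda_n\theta_n)\,d\pi=\sum_S\lambda^Sm_S\le\prod_n(1+\lambda_n^{r'})^{1/r'}I_r(\pi)^{1/r}\le e^{B/r'}I_r(\pi)^{1/r}.$$

Now use $\log(1+x)\ge x/2$ on $[0,1]$, and the variational inequality $\int F\,d\nu\le D(\nu\|\pi)+\log\int e^F\,d\pi$. We get

$$B\le\int\sum_n\log(1+\lambda_n\theta_n)\,d\nu\le D(\nu\|\pi)+\frac B{r'}+\frac1r\log I_r(\pi).$$

Rearranging proves the lemma. $\square$

PROOF OF LEMMA 3. After dividing $X_n$ and $\theta_n$ by $\sigma_n$, we may assume $\sigma\equiv1$.

*Step 1.* Let $g(x)=\max(1+x,\frac12)$. For all real $x$,

$$g(x)^p\le1+px+2|x|^p,\qquad \frac1{g(x)}\le1-x+2|x|^p. \tag{1}$$

For $x\ge-\frac12$, the first inequality follows by integrating $|(1+x)^{p-1}-1|\le|x|^{p-1}$. The second follows from $1/(1+x)=1-x+x^2/(1+x)$. For $x<-\frac12$, the first follows from $p|x|\le p-1+|x|^p$, and the right side of the second is at least $2$.

For $a,b\ge0$ define

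$$\varphi_x(a,b)=\max(a'+xb,\ a'/2),\qquad\text{where } a'=(a^p+4b^p)^{1/p}.$$

For fixed $x$, this is a nonnegative, convex and positively homogeneous function of $(a,b)$. Let $X$ be a random variable with $E|X|^p\le1$. We claim that

$$E\,\varphi_X(a,b)^p\le a^p+6b^p\qquad\text{if }EX\le0, \tag{2}$$

$$E\,\frac1{\varphi_X(a,b)}\le\frac1{a+\vartheta b}\qquad\text{if }EX\ge\vartheta\ge0\text{ and }a+\vartheta b>0. \tag{3}$$

We may assume $a'>0$. With $y=b/a'$ we have $\varphi_X(a,b)=a'g(yX)$, so (2) follows from (1). For (3), put $z=\vartheta y-2y^p$. By (1), the left side of (3) is at most $(1-z)/a'$. Also $a/a'=(1-4y^p)^{1/p}\le1-2y^p$, so $a+\vartheta b\le a'(1+z)$. Since $(1-z)(1+z)\le1$, this proves (3).

*Step 2.* Let $\pi$ attain the minimum $I$, and put

$$c_S=\frac{6^{-|S|}\,\big(6^{-|S|}m_S\big)^{q-1}}{I},\qquad S\subset\{1,\dots,N\}.$$

The derivative of the sum defining $I$, at $\pi$ in the direction of a point mass of $K$, is nonnegative. Together with $p(q-1)=q$, this gives

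$$\sum_Sc_S\theta^S\ge1\ \ \text{ for all }\theta\in K,\qquad\sum_S6^{|S|}c_S^p\le I^{1-p}. \tag{4}$$

*Step 3.* Start with $c^{(0)}_S=c_S$, and for $n=1,\dots,N$ set

$$c_S^{(n)}=\varphi_{X_n}\big(c_S^{(n-1)},c_{S\cup\{n\}}^{(n-1)}\big),\qquad S\subset\{n+1,\dots,N\}.$$

The test statistic is $T=c_\emptyset^{(N)}$. Under the null, (2) shows that $\sum_S6^{|S|}(c_S^{(n)})^p$ is a supermartingale. By (4), $ET^p\le I^{1-p}$.

Under the alternative $\theta$, put $Q_n=\sum_S\theta^Sc_S^{(n)}$. Let $a=\sum_S\theta^Sc_S^{(n-1)}$ and $b=\sum_S\theta^Sc^{(n-1)}_{S\cup\{n\}}$, where all these sums are over $S\subset\{n+1,\dots,N\}$. Then $Q_{n-1}=a+\theta_nb$, while convexity and homogeneity give $Q_n\ge\varphi_{X_n}(a,b)$. Since $Q_0\ge1$, all $Q_n$ are positive, and (3) shows that $1/Q_n$ is a supermartingale. Hence $E(1/T)\le1$.

Reject the null when $T>I^{-(p-1)/(p+1)}$. Markov's inequality gives both error bounds. $\square$

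## 4. Hiding a signal: Proofs.

A signal can be hidden in fair coin tosses if we first subtract the forecast of it made from the earlier tosses. The forecast is then missing from the mean. We treat it as a new signal, hide it in a second layer of tosses, and continue. By Lemma 4, each forecast should be about half the size of the previous one. The obstacle is that each forecast must also take all earlier layers into account, and these carry much information about the signal. We therefore pass each layer on only after randomly flipping its signs. Hypercontractivity then keeps the energy of the conditional law of the signal under control.

We use Bonami's inequality [5] in the following form. For a function $G$ on $\{-1,1\}^N$, let $T_\rho G(z)=E\,G(\eta_1z_1,\dots,\eta_Nz_N)$, where the $\eta_n$ are independent signs with mean $\rho\in[0,1]$. Then, under the uniform measure, $\|T_\rho G\|_u\le\|G\|_{1+\rho^2(u-1)}$ for $u>1$. In particular, if $0\le G\le1$, then

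$$E(T_\rho G)^u\le(EG)^{u'},\qquad\text{where }\frac1{u'}=\frac1u+\rho^2. \tag{5}$$

**LEMMA 5.** *Let $1<t<r<q$ and $L\in\{1,2,\dots,\infty\}$. Let $\rho_k>0$, $0\le k<L$, satisfy $\sum_k\rho_k^2\le1/t-1/r$. Let $L_n\le L$ be positive integers, let $0<w_n\le1$, and put*

$$\sigma_n=C_p\,(q-r)^{-1/p}\sum_{k<L_n}\frac1{\rho_k}+w_n^{-1/q},$$

*where $C_p$ is a suitable constant depending only on $p$. Suppose that $\pi$ is a probability measure on $\Omega$ with $I_t(\pi)<\infty$.*

*Then there are sequences $X$ and $X^0$, which are Borel functions of $\theta$ and of auxiliary random variables independent of $\theta$, with the following properties.*

(a) *For every fixed $\theta\in\Omega$, the sequence $X$ has mean $\theta$ and noise level $\sigma$.*

(b) *When $\theta$ has law $\pi$, the variables $X_n^0$ are independent and symmetric, and $E|X_n^0|^p\le\sigma_n^p$.*

(c) *When $\theta$ has law $\pi$, for all $k$ and $N$,*

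$$\sum_{n\le N:\ L_n=k}\frac{P(X_n\ne X_n^0)}{w_n}\le2^{-k}N+2^{q+1}\log I_t(\pi).$$

PROOF. *Step 1. The layers.* Let $\theta$ have law $\pi$, and put $\gamma=(q2^{q+1})^{-1/2}$. For $0\le k<L$ and $n\ge1$ take the following variables, independent of each other and of $\theta$:

- $U_n^k$, with density $ru^{r-1}$ on $(0,1)$;
- $V_n^k$, uniform on $(0,1)$;
- a sign $\eta_n^k$, with mean $\rho_k$.

The superscript $k$ labels the layer. Put $b_n^0=\theta_n$. Suppose that the layers below $k$ and the signal $(b_n^k)_{n\ge1}$ have been constructed. Define, recursively in $n$,

$$F_n^k(u)=P(b_n^k>u\mid\mathcal G_{n-1}^k),\qquad v_n^k=\gamma\big(1_{\{b_n^k>U_n^k\}}-F_n^k(U_n^k)\big),$$

$$y_n^k=\begin{cases}1,&V_n^k\le(1+v_n^k)/2,\\-1,&\text{otherwise},\end{cases}\qquad z_n^k=\eta_n^ky_n^k,$$

$$Y_n^k=(U_n^k,y_n^k),\qquad Z_n^k=(U_n^k,z_n^k),\qquad O_n^k=(Z_n^0,\dots,Z_n^{k-1},Y_n^k).$$

Here $\mathcal G_n^k$ is the $\sigma$-field generated by $O_1^k,\dots,O_n^k$, and $F_n^k$ comes from a fixed regular conditional distribution on $[0,1]$. The signal for the next layer is

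$$b_n^{k+1}=\int_0^1F_n^k(u)\,du=E(b_n^k\mid\mathcal G_{n-1}^k).$$

*Step 2. The layers look like pure noise.* Let $\mu$ be the product of the law of $U_1^0$ and the law of a fair sign. We claim that, for every $k$,

$$O_1^k,O_2^k,\dots\ \text{ are i.i.d. with law }\mu^{k+1},\qquad\text{and}\qquad b_n^{k+1}=E(\theta_n\mid\mathcal G_{n-1}^k). \tag{6}$$

The pair $(U_n^k,V_n^k)$ is independent of $(b_n^k,O_1^k,\dots,O_{n-1}^k)$. Therefore $E(v_n^k\mid\mathcal G_{n-1}^k,U_n^k)=0$, and $Y_n^k$ has law $\mu$ given $\mathcal G_{n-1}^k$. This proves (6) for $k=0$.

Let $k\ge1$, and assume (6) for $k-1$. Each $b_i^k$ is $\mathcal G_{i-1}^{k-1}$-measurable. So the vector $(O_1^k,\dots,O_{n-1}^k,Y_n^k)$ is a function of

$$(O_i^{k-1},\eta_i^{k-1})_{i<n}\quad\text{and}\quad(U_i^k,V_i^k)_{i\le n}.$$

On the other hand, $(Z_n^0,\dots,Z_n^{k-1})$ is a function of $(O_n^{k-1},\eta_n^{k-1})$. By the induction hypothesis it has law $\mu^k$ and is independent of that vector. This proves the first part of (6).

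For the second part, let $\mathcal A$ be generated by $(\eta_i^{k-1},U_i^k,V_i^k)_{i\ge1}$. This $\sigma$-field is independent of $(\theta,(O_i^{k-1})_{i\ge1})$, so $b_n^k=E(\theta_n\mid\mathcal G_{n-1}^{k-1}\vee\mathcal A)$. Since $\mathcal G_{n-1}^k\subset\mathcal G_{n-1}^{k-1}\vee\mathcal A$, the tower property completes the proof of (6).

The signs $(\eta^k_n)_n$ are independent of $(O_n^k)_n$. Hence (6) also shows that the whole array $(Z_n^k)_{k,n}$ is i.i.d. with law $\mu$.

*Step 3. The flipped layers keep the energy small.* Fix $N$, and let $\mathcal Z^k$ be generated by the $Z_n^j$ with $j<k$ and $n\le N$. For $S\subset\{1,\dots,N\}$ put $M_k=E(\theta^S\mid\mathcal Z^k)$, so that $M_0=m_S$.

Condition on $\mathcal Z^k$ and on $U^k=(U_n^k)_{n\le N}$. By (6), $y^k=(y_n^k)_{n\le N}$ is then uniform on $\{-1,1\}^N$. Write

$$G(y^k)=E(\theta^S\mid\mathcal Z^k,U^k,y^k)\in[0,1].$$

Since $U^k$ is independent of $(\theta,\mathcal Z^k)$, the average of $G$ over the cube is $M_k$. The signs $\eta_n^k$ are independent of $(\theta,\mathcal Z^k,U^k,y^k)$. So $z^k$ is also uniform, and $M_{k+1}=T_{\rho_k}G(z^k)$. By (5), for $u>1$,

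$$EM_{k+1}^{\,u}\le EM_k^{\,u'},\qquad \frac1{u'}=\frac1u+\rho_k^2 .$$

Iterate this, starting from $u=r$. All exponents stay at least $t$, so $EM_k^{\,r}\le m_S^t$. Let $\pi_k$ be the conditional law of $(\theta_1,\dots,\theta_N)$ given $\mathcal Z^k$. Summing over $S$ gives

$$E\,I_r(\pi_k)\le I_t(\pi). \tag{7}$$

*Step 4. The signal halves.* Put $\Phi_k=\sum_{n\le N}E(b_n^k)^r$, and let $\nu_k$ be the conditional law of $(\theta_1,\dots,\theta_N)$ given $\mathcal G_N^k$. By (6) and Jensen's inequality, $\Phi_{k+1}\le E\sum_{n\le N}(\int\theta_n\,d\nu_k)^r$. Lemma 4, the concavity of the logarithm and (7) now give

$$\Phi_{k+1}\le2^q\big(q\,E\,D(\nu_k\|\pi_k)+\log I_t(\pi)\big). \tag{8}$$

The quantity $E\,D(\nu_k\|\pi_k)$ is the conditional mutual information of $(\theta_1,\dots,\theta_N)$ and $Y^k=(Y_n^k)_{n\le N}$ given $\mathcal Z^k$. Let $\mathcal H\supset\mathcal Z^k$ be generated by $\theta$ and all auxiliary variables of the layers below $k$. That quantity is at most the mutual information of $\mathcal H$ and $Y^k$. Since $Y^k$ has law $\mu^N$, the latter is the expected relative entropy, with respect to $\mu^N$, of the conditional law of $Y^k$ given $\mathcal H$.

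Given $\mathcal H$ and $Y_1^k,\dots,Y_{n-1}^k$, the variable $U_n^k$ has its unconditional law. Given $U_n^k$ as well, the sign $y_n^k$ has mean $v_n^k$. A sign with mean $v$ has relative entropy at most $v^2$ with respect to a fair sign. So the chain rule gives

$$E\,D(\nu_k\|\pi_k)\le\sum_{n\le N}E(v_n^k)^2\le\gamma^2\sum_{n\le N}P(b_n^k>U_n^k)=\gamma^2\Phi_k .$$

In the second inequality we bounded the conditional variance of an indicator by its conditional mean. By (8) and the choice of $\gamma$, we have $\Phi_{k+1}\le\frac12\Phi_k+2^q\log I_t(\pi)$. Since $\Phi_0\le N$,

$$\Phi_k\le2^{-k}N+2^{q+1}\log I_t(\pi)\qquad\text{for all finite }k\le L. \tag{9}$$

*Step 5. The observations.* Put

$$\xi_n^k=\frac{z_n^k}{\gamma\rho_k\,r\,(U_n^k)^{r-1}},\qquad X_n^0=\sum_{k<L_n}\xi_n^k .$$

By Step 2, the $X_n^0$ are independent and symmetric. Let $W_n$ be further independent uniform variables on $(0,1)$, write $\beta_n=b_n^{L_n}$, and put

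$$X_n=X_n^0+J_n,\qquad J_n=\frac{1_{\{W_n<w_n\beta_n^r\}}}{w_n\beta_n^{r-1}},$$

with $J_n=0$ if $\beta_n=0$. Then $P(X_n\ne X_n^0)=w_nE\beta_n^r$, so (c) follows from (9).

All these variables are Borel functions of $\theta$ and the auxiliary variables. Keep these functions, and now fix any $\theta\in\Omega$. Let $\mathcal F_n$ be generated by all auxiliary variables with time index at most $n$. Both $b_n^k$ and $F_n^k$ are $\mathcal F_{n-1}$-measurable, so

$$E(\xi_n^k\mid\mathcal F_{n-1})=\int_0^1\big(1_{\{b_n^k>u\}}-F_n^k(u)\big)\,du=b_n^k-b_n^{k+1},\qquad E(J_n\mid\mathcal F_{n-1})=b_n^{L_n}.$$

These terms telescope to $E(X_n\mid\mathcal F_{n-1})=\theta_n$. Moreover, $r-p(r-1)=(p-1)(q-r)>0$, so

$$E(|\xi_n^k|^p\mid\mathcal F_{n-1})=\frac{r^{1-p}}{(\gamma\rho_k)^p(p-1)(q-r)},\qquad E(J_n^p\mid\mathcal F_{n-1})\le w_n^{1-p}.$$

Minkowski's inequality gives the moment bounds in (a) and (b), with $C_p=\gamma^{-1}(p-1)^{-1/p}$. Finally, $X_1,\dots,X_{n-1}$ are $\mathcal F_{n-1}$-measurable, so the mean and the moment bound are unchanged when we condition on these variables alone. $\square$

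PROOF OF THEOREM 1. (i) Choose $s>\kappa$ and nonempty closed $(q,s)$-polar sets $K_1,K_2,\dots$ covering $A$. If $\pi(K)>0$, then $m_S(\pi)\ge\pi(K)\,m_S(\pi(\cdot\mid K))$. So a finite union of polar sets is polar, and we may assume that the $K_j$ increase.

Fix $j$. Since $6jn^\kappa\le n^s$ for all but finitely many $n$, every $\pi$ on $K_j$ has $I_q(\pi,(6jn^\kappa))=\infty$. The partial sums over $S\subset\{1,\dots,N\}$ increase with $N$, and they are continuous on the compact space of probability measures on $K_j$. Hence their minima tend to $\infty$.

Lemma 3 therefore gives a test of mean $0$ against mean in $K_j$, at noise level $(jn^\kappa)$, with error probabilities at most $2^{-j}$. It uses $N_j$ observations, and we may take $N_1<N_2<\cdots$. Let $f_n$ be the outcome of this test for $N_j\le n<N_{j+1}$, and let $f_n=0$ for $n<N_1$. Each law in either ensemble satisfies the assumptions of the $j$-th test for all large $j$. The Borel–Cantelli lemma completes the proof.

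(ii) Suppose that $(f_n)$ discerns the two ensembles, and let $0\le s<\kappa$. We shall cover $A$ by countably many closed $(q,s)$-polar sets. This gives $s_q(A)\ge\kappa$, as required.

*Step 1.* We claim that there is a constant $B\ge1$ with the following property. For every $\pi$ with $I_q(\pi,(n^s))<\infty$ there are integer-valued sequences $X$ and $X^0$, built from $\theta$ and independent auxiliary variables, such that:

- for every fixed $\theta$, the sequence $X$ has mean $\theta$ and noise level $(Bn^\kappa)$;
- when $\theta$ has law $\pi$, the sequence $X^0$ has independent terms, mean $0$ and noise level $(Bn^\kappa)$, and almost surely $X_n=X_n^0$ for all large $n$.

To see this, fix $s'\in(s,\kappa)$. Choose $t\in(1,q)$ so close to $q$ that $(s'-s)u>1$, where $1/u=1/t-1/q$. Let $\pi'$ be the law of $(n^{-s'}\theta_n)_n$. By Hölder's inequality,

$$I_t(\pi')^{1/t}\le I_q(\pi,(n^s))^{1/q}\prod_n\big(1+n^{-(s'-s)u}\big)^{1/u}<\infty .$$

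Fix $r\in(t,q)$, and apply Lemma 5 to $\pi'$ with

$$L=\infty,\qquad\rho_k=\frac{c_0}{k+1},\qquad L_n=\lfloor\log_2n\rfloor+1,\qquad w_n=L_n^{-2},$$

where $c_0>0$ is small enough. Since $L_n=k$ implies $n<2^k$, part (c) gives $\sum_nP(X_n\ne X_n^0)<\infty$.

Multiply the $n$-th terms of both sequences by $n^{s'}$. Then apply to both the map $x\mapsto\lfloor x+W_n'\rfloor$, with the same fresh uniform variable $W_n'$. This rounding preserves conditional means. The resulting noise level is $O(n^{s'}L_n^2)$, with a constant independent of $\pi$. This proves the claim.

*Step 2.* Let $\mathcal P(\theta,B)$ be the set of laws of integer-valued sequences with mean $\theta$ and noise level $(Bn^\kappa)$. For a finite word $h$ of integers, of length $|h|$, let $h*x$ be the sequence $x$ with its first $|h|$ terms replaced by $h$. Regard $f_n$ as a function of the first $n$ terms of a sequence, and put

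$$E_h=\{x:\ f_n(h*x)=1\text{ for all }n>|h|\},$$

$$A_h=\{\theta\in\Omega:\ P(E_h)\ge\tfrac12\text{ for all }P\in\mathcal P(\theta,B+1)\}.$$

The countably many sets $A_h$ cover $A$. Indeed, suppose that $\theta\in A$ lies in none of them. Then for each $h$ there are $P_h\in\mathcal P(\theta,B+1)$ and $N(h)>|h|$ such that

$$P_h\{x:\ f_n(h*x)=0\text{ for some }|h|<n\le N(h)\}>\tfrac12 .$$

Generate a sequence in stages, starting from the empty word. When the current word is $h$, draw the terms $|h|+1,\dots,N(h)$ from their joint law under $P_h$. By the tower property, the resulting law lies in $\mathcal P(\theta,B+1)\subset H(A,p,\kappa)$. In each stage the test errs with conditional probability greater than $\frac12$. So it errs infinitely often almost surely, a contradiction.

*Step 3.* If $\theta$ lies in the closure $\bar A_h$ and $P\in\mathcal P(\theta,B)$, then still $P(E_h)\ge\frac12$. To see this, let $X$ have law $P$ and let $\theta'\in A_h$. Independently for each $n$, add the sign of $\theta_n'-\theta_n$ to $X_n$ with probability $|\theta_n'-\theta_n|$. The new law lies in $\mathcal P(\theta',B+1)$. Hence, for every $N$,

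$$P\{x:\ f_n(h*x)=1\text{ for all }|h|<n\le N\}\ge\tfrac12-\sum_{n\le N}|\theta_n'-\theta_n| .$$

Let $\theta'\to\theta$, and then $N\to\infty$.

*Step 4.* Each $\bar A_h$ is $(q,s)$-polar. Otherwise it carries a measure $\pi$ of finite energy, and we may take $X,X^0$ from Step 1. By Step 3, $f_n(h*X)\to1$ with probability at least $\frac12$. Almost surely $h*X=h'*X^0$ for some random word $h'$. Since there are countably many words, there is a fixed word $h'$ such that $f_n(h'*X^0)\to1$ with positive probability.

Now multiply the first $|h'|$ terms of $h'*X^0$ by independent fair signs. The resulting sequence has independent terms, and its law lies in $H(\{0\},p,\kappa)$. Under this law $f_n\to1$ with positive probability, a contradiction. $\square$

PROOF OF THEOREM 2. We regard $A$ as a subset of $\Omega$ by appending zeros.

(i) Let $c<1/6$ and $1\le\sigma\le c\sigma_*$. Then $\sigma_*>1$, so every $\pi$ on $A$ has $I_q(\pi,\sigma_*)\ge2$. Replacing $\sigma_*$ by $6\sigma$ multiplies each term with $S\ne\emptyset$ by at least $(6c)^{-q}$. Hence $I_q(\pi,6\sigma)\ge(6c)^{-q}$. For $c$ small enough, Lemma 3 gives $\mathcal R(\sigma)\le\varepsilon$.

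(ii) Choose $\pi$ on $A$ with $I_q(\pi,\sigma_*)\le2$, and let $\pi'$ be the law of $\theta/(2\sigma_*)$. Put

$$L=\lceil\log_2N\rceil,\qquad\delta=\frac1{5L},\qquad\frac1r=\frac1q+\delta,\qquad\frac1t=\frac1q+2\delta,\qquad u=\frac1{2\delta}.$$

Then $1<t<r<q$ and $q-r\ge\delta$. Since $2^{-u}\le1/N$ and $t/q+t/u=1$, Hölder's inequality gives

$$I_t(\pi')\le2^{t/q}(1+2^{-u})^{Nt/u}\le e .$$

Apply Lemma 5 to $\pi'$ with $L_n=L$, $\rho_k=(\delta/L)^{1/2}$ and $w_n=\varepsilon/(1+2^{q+1})$. Multiply both sequences by $2\sigma_*$. The noise level is then $O(\sigma_*L^{2+1/p})$, which is at most $C\sigma_*(\log N)^3$.

By (c), the first $N$ terms of $X$ and $X^0$ coincide with probability at least $1-\varepsilon$. The law of $X^0$ belongs to the null, and the law of $X$ is a mixture of laws from the alternative. So for any test, the largest error probabilities of the two kinds add up to at least $1-\varepsilon$. $\square$

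PROOF OF COROLLARY 2. Put $y=n(k/n)^q$, so that $y^{2/q}=k^2n^{-2/p}$. For any $\pi$ on $A$, the moments $m_S$ with $|S|=1$ add up to $k^2$. By convexity, $I_q(\pi,\sigma)\ge1+\sigma^{-q}y^2$. Also, some submatrix has $\pi$-mass at least $n^{-2k}$, so $I_q(\pi,\sigma)\ge n^{-2kq}(1+\sigma^{-q})^{k^2}$. These two inequalities give the lower bound.

For the upper bound, let $\pi$ be uniform on $A$. Put $\tau=\sigma^{-q}$ and $\bar y=\max(1,y)$, and suppose $\tau k\le1$. A set $S$ which meets exactly $i$ rows and $j$ columns has $m_S\le(k/n)^{i+j}$, and $m_S=0$ unless $i,j\le k$. For given rows and columns with $j\le i\le k$, the sum of $\tau^{|S|}$ over such sets is at most $((1+\tau)^j-1)^i\le(2\tau i)^i$. By symmetry,

$$I_q(\pi,\sigma)-1\le2\sum_{i\ge j\ge1}\frac{y^{i+j}(2\tau i)^i}{i!\,j!}\le2(e-1)\sum_{i\ge1}(2e\tau\bar y^2)^i .$$

The right side is at most $1$ when $2e\tau\bar y^2\le1/5$. Hence $\sigma_*^q\le\max(k,10e\bar y^2)$. $\square$

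## 5. Extensions.

Moments of order higher than $2$ do not change the critical exponent any further. The lower bound here is the classical second moment argument.

**PROPOSITION 6.** *Let $2<p<\infty$, $\kappa\ge0$, and let $A\subset[0,1]^{\mathbb N}$ be nonempty. Then $H(\{0\},p,\kappa)$ and $H(A,p,\kappa)$ are discernible if $\kappa<s_2(A)$, and are not discernible if $\kappa>s_2(A)$.*

PROOF. The first assertion follows from Theorem 1(i) for second moments. Conversely, suppose that $(f_n)$ discerns the ensembles. Let $P_\theta$ be the law of independent variables $X_n=\pm n^\kappa$ with means $\theta_n$. Choose $n_j\uparrow\infty$ with $P_0(f_{n_j}=1)\le2^{-j}$. The closed sets

$$K_i=\{\theta:\ P_\theta(f_{n_j}=1)\ge\tfrac12\text{ for all }j\ge i\}$$

cover $A$. Let $\pi$ live on $K_i$. On any finite number of coordinates, the density of $\int P_\theta\,d\pi$ with respect to $P_0$ has second moment at most $I_2(\pi,(n^\kappa))$. By the Cauchy–Schwarz inequality, $\frac14\le2^{-j}I_2(\pi,(n^\kappa))$ for all $j\ge i$. Thus each $K_i$ is $(2,\kappa)$-polar, and $\kappa\le s_2(A)$. $\square$

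At the cost of one more logarithmic factor, the statistic of Lemma 3 can be replaced by a mixture of products of truncated linear factors. Products of a similar kind were used for a constant mean in [7], and under conditional $p$-th moment bounds in [16]. Together with Theorem 2(ii), the next result shows that such mixtures are optimal, up to a power of $\log N$ in the noise level, for every closed $A\subset[0,1]^N$.

**PROPOSITION 7.** *In the setting of Theorem 2 there is $c=c(p,\varepsilon)>0$ with the following property. If $1\le\sigma\le c\,\sigma_*(\log N)^{-1/q}$, there is a probability measure $\nu$ on $[0,1]^N$ such that the test which rejects when*

$$T=\int\prod_{n\le N}e^{-\lambda_n^p}\max\Big(1+\frac{\lambda_nX_n}{\sigma},\frac12\Big)\,d\nu(\lambda)>\frac1\varepsilon$$

*has error probabilities at most $\varepsilon$.*

PROOF. Divide $X$ and $A$ by $\sigma$. Put $M=\varepsilon^{-2}$ and

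$$\Gamma(\lambda,\theta)=\exp\sum_n(\lambda_n\theta_n-3\lambda_n^p).$$

By the minimax theorem, one of two cases holds. Either some $\nu$ satisfies $\int\Gamma(\lambda,\theta)\,d\nu(\lambda)\ge M$ for all $\theta\in A$, or some $\pi$ on $A$ satisfies $\int\Gamma(\lambda,\theta)\,d\pi(\theta)\le M$ for all $\lambda\in[0,1]^N$.

In the first case, write $T=\int G_\lambda\,d\nu$. Since $g(x)\le1+x+|x|^p$, we have $ET\le1$ under the null. Under the alternative $\theta$, (1) gives $E(1/G_\lambda)\le1/\Gamma(\lambda,\theta)$. By the Cauchy–Schwarz inequality, $(\int\Gamma\,d\nu)^2\le T\int\Gamma^2G_\lambda^{-1}\,d\nu$. Hence $E(1/T)\le1/M$, and Markov's inequality gives both error bounds.

It remains to exclude the second case. For $S$ with $m_S>0$, let $b_n$ be the mean of $\theta_n$ under the probability measure $\theta^S\,d\pi/m_S$. This measure is at most $\pi/m_S$, so Jensen's inequality gives $\sum_n(\lambda_nb_n-3\lambda_n^p)\le\log(M/m_S)$. Taking $\lambda_n=(b_n/6)^{q-1}$, we obtain

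$$\sum_{n\notin S}m_{S\cup\{n\}}^q\le6^q\,m_S^q\log(M/m_S).$$

Put $e_k=\sum_{|S|=k}m_S^q$, and sum the last inequality over $|S|=k$. Since $q\ge2$, the sets with $m_S<N^{-k}$ contribute at most $\log M+1$ to $\sum m_S^q\log(M/m_S)$. Therefore

$$(k+1)e_{k+1}\le6^q\big((\log M+k\log N)e_k+\log M+1\big).$$

Thus $e_{k+1}\le\Lambda(e_k+1)$, where $\Lambda=C(p,\varepsilon)\log N\ge1$, and so $e_k\le(2\Lambda)^k$. It follows that $I_q(\pi,(4\Lambda)^{1/q})\le2$. Undoing the scaling gives $\sigma_*\le\sigma(4\Lambda)^{1/q}$, which is impossible if $c$ is small. $\square$

Our lower bound has three limitations. Each layer in Lemma 5 adds noise, which produces the logarithmic factors. The forecasts depend on the past, which makes the noise dependent. Step 3 of that lemma uses $\theta^S\ge0$, so signed means are not covered.

**QUESTION.** For $1<p<2$, can the factor $(\log N)^3$ in Theorem 2(ii) be removed? Do Theorems 1(ii) and 2(ii) remain true if the observations are required to be independent under the alternative as well?

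## REFERENCES

[1] ADDARIO-BERRY, L., BROUTIN, N., DEVROYE, L. and LUGOSI, G. (2010). On combinatorial testing problems. *Ann. Statist.* **38** 3063–3092.

[2] ALWEISS, R., LOVETT, S., WU, K. and ZHANG, J. (2021). Improved bounds for the sunflower lemma. *Ann. of Math.* **194** 795–815.

[3] ARIAS-CASTRO, E., CANDÈS, E. J., HELGASON, H. and ZEITOUNI, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* **36** 1726–1757.

[4] BOEKEN, P., SKAPINAKIS, E., GENIN, K. and MOOIJ, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

[5] BONAMI, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **20** 335–402.

[6] BUTUCEA, C. and INGSTER, YU. I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* **19** 2652–2688.

[7] CATONI, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48** 1148–1185.

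[8] DEMBO, A. and PERES, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

[9] DEVROYE, L., LERASLE, M., LUGOSI, G. and OLIVEIRA, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44** 2695–2725.

[10] FRANKSTON, K., KAHN, J., NARAYANAN, B. and PARK, J. (2021). Thresholds versus fractional expectation-thresholds. *Ann. of Math.* **194** 475–495.

[11] GUIGUES, V., JUDITSKY, A. and NEMIROVSKI, A. (2017). Hypothesis testing via Euclidean separation. arXiv:1705.07196.

[12] HARRIS, M. and KEANE, M. (1997). Random coin tossing. *Probab. Theory Related Fields* **109** 27–37.

[13] LARSSON, M., RUF, J. and RAMDAS, A. (2026). A complete characterization of testable hypotheses. arXiv:2601.05217.

[14] LEVIN, D. A., PEMANTLE, R. and PERES, Y. (2001). A phase transition in random coin tossing. *Ann. Probab.* **29** 1637–1669.

[15] NOBEL, A. B. (2006). Hypothesis testing for families of ergodic processes. *Bernoulli* **12** 251–269.

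[16] WANG, H. and RAMDAS, A. (2023). Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Process. Appl.* **163** 168–202.
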